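# Separating Wishart Volatility Factors from a Constant Covariance Matrix: A Sharp Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factor model for realized volatility matrices determines the $r\times r$ factor matrices only up to an additive constant matrix. We show that this constant can be removed when the factor matrices themselves follow a conditional autoregressive Wishart (CAW) model, and we find how accurately this can be done from $T$ days. Let $\nu$ be the degrees of freedom and hold $\nu-r$ fixed. Under stability and moment conditions, with known parameters and error-free daily matrices, the minimax error in normalized Frobenius norm is of order $T^{-3/4}$ for all $T\le r^2$. The classical exponents of endpoint estimation take over for $T>r^2$, where we also determine the exact order. Unknown coefficients cost at most a power of a logarithm in normalized trace norm, provided that $\nu$ is known and the constant matrix is small relative to the factors. For fixed $r$, a semidefinite program that uses no model parameter and tolerates vanishing measurement error is consistent. It is rate optimal for the constant matrix when $\nu<r+3$.

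*Keywords:* Realized covariance matrices; Factor model; Wishart distribution; Minimax lower bound; Nonregular estimation

*JEL:* C13, C38, C58

## 1 Introduction

Daily volatility matrices computed from intraday prices are a basic input to risk forecasts, and for many assets they are usually summarized by factors. Tao et al. (2011) write the integrated volatility matrix as the sum of a moving low-rank part and a constant matrix. Shen, Yao and Li (2015) combine this decomposition with the CAW model of Golosnoy et al. (2012) and obtain a parsimonious forecasting method.

Projecting on the factor loadings does not return the factor covariance matrix $\Sigma_f(t)$. It returns $\Sigma_f(t)+M$, where $M$ is an unknown positive definite matrix. Shen et al. (2015, Section 2.4) therefore model the sum, and remark that, as far as they know, $\Sigma_f(t)$ cannot be estimated consistently. Zhou et al. (2019) use the same projection with matrix-F innovations. Kim, Song and Wang (2020) recover the factor matrices by assuming pervasive factors, which makes $M$ relatively negligible.

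Without a distributional assumption, the remark of Shen et al. is correct. Their Wishart assumption, however, cannot hold exactly for the sum. The sum always dominates $M$, whereas a Wishart matrix is arbitrarily close to zero with positive probability. The natural exact model puts the Wishart law on $\Sigma_f(t)$. Then $M$ is the vertex of the cone that supports the data, and it is identified.

In this article, we determine how well this vertex can be estimated. Write $\alpha=(\nu-r+1)/2$. For $r=1$ and independent days, the problem is to locate the endpoint of a Gamma distribution. The optimal rate is then $T^{-1/\alpha}$, $(T\log T)^{-1/2}$ or $T^{-1/2}$, according as $\alpha$ is below, equal to or above 2 (Woodroofe, 1972, 1974; Ibragimov and Has'minskii, 1981; Smith, 1985). We prove a lower bound for all $r$ and $T$, with $\alpha$ fixed, and show that it is attained when the parameters are known and a moment condition holds. The three classical rates apply only after about $r^2$ days. Before that, the rate is $T^{-3/4}$ for every fixed $\alpha$.

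The exponent has a simple heuristic explanation. On each day the $n$ smallest eigenvalues of $\Sigma_f(t)$ are at most of order $(n/r)^2$. A traceless shift with eigenvalues of size $\delta$ acts on their eigenspace with norm about $\delta\sqrt{n/r}$. It thus pushes about $n=r\delta^{2/3}$ eigenvalues below zero, which amounts to about $n^2$ scalar constraints. Equating $Tn^2$ with the $r^2$ unknowns gives $\delta=T^{-3/4}$.

In related work, Hirano and Porter (2003) and Chernozhukov and Hong (2004) treat parameter-dependent supports with a fixed number of parameters. We know of no earlier rate for the vertex of a matrix cone of growing dimension. Our lower bound combines the Fisher information argument of Stam (1959) and Blachman (1965) with Wishart integration by parts in the manner of Haff (1979). The new step is to choose vector fields tangent to the boundary of the cone. The upper bounds use the relation between affinities and information found in Barron and Cover (1991) and Haussler and Opper (1997). The scale of the small eigenvalues is that of Szarek (1991).

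Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Model setup

The $d\times d$ integrated volatility matrix of day $t$ is
$$\Sigma_x(t)=\mathbf A\Sigma_f(t)\mathbf A'+\Sigma_0,\qquad \mathbf A'\mathbf A=I_r,\qquad t=1,\dots,T.$$
With $M=\mathbf A'\Sigma_0\mathbf A$, its projection on the loadings is
$$\tilde\Sigma_f(t)=\Sigma_f(t)+M. \tag{1}$$
We assume that, given its past, $\Sigma_f(t)$ has the law $\mathcal W_r(\nu,S_f(t)/\nu)$ with real $\nu>r-1$, where
$$S_f(t)=CC'+\sum_{i=1}^pB_iS_f(t-i)B_i'+\sum_{j=1}^qA_j\Sigma_f(t-j)A_j'. \tag{2}$$
The presample values are fixed positive semidefinite matrices. The coefficients may be diagonal or unrestricted.

Iterating (2) gives linear maps $\Phi_j$ and $\Psi_j$ and deterministic matrices $\Omega_t\succeq CC'$ such that
$$S_f(t)=\Omega_t+\sum_{j=1}^{t-1}\Phi_j\{\Sigma_f(t-j)\},\qquad \Sigma_f(t)-\mathbb E\Sigma_f(t)=\sum_{j=0}^{t-1}\Psi_j\{\Sigma_f(t-j)-S_f(t-j)\}. \tag{3}$$

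If (1) is observed exactly, estimating $\Sigma_f(t)$ for any one day is equivalent to estimating $M$. We therefore concentrate on $M$.

### 2.2 Estimators of the constant matrix

Let $\hat\Sigma_f(t)$ be symmetric estimates of $\tilde\Sigma_f(t)$, such as those of Shen et al. (2015). The first estimator is any solution of the semidefinite program
$$\hat M_{\rm S}\in\arg\max\{\operatorname{tr}M:\ M\preceq\hat\Sigma_f(t)\text{ for all }t\le T\}. \tag{4}$$
It resembles minimum trace factor analysis (Bentler, 1972) and needs neither $\nu$ nor the coefficients. It commutes with orthogonal changes of basis, so the rotational indeterminacy of the loadings does not affect it.

The other two estimators use the exact matrices (1) and serve to assess the lower bound. For known parameters, $\hat M_{\rm P}$ is one draw from the density proportional to the likelihood of $M$, a randomized version of the estimator of Pitman (1939). For unknown coefficients, $\hat M_{\rm L}$ maximizes the joint likelihood over a finite grid specified in the Appendix. We make no claim about the computing time of these two estimators.

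## 3 Asymptotic theory

Write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms. For an $r\times r$ matrix,
$$r^{-1}\|H\|_*\le r^{-1/2}\|H\|_F\le\|H\|_2. \tag{5}$$
The norms induced on linear maps by the Frobenius and spectral norms are $\|\cdot\|_{F\to F}$ and $\|\cdot\|_{2\to2}$. We use the following conditions, in which $\kappa\ge1$.

(C1) $CC'\succeq I_r$.

(C2) $\sum_j\|\Phi_j\|_{F\to F}\le\kappa$ and $\sum_j\|\Psi_j\|_{2\to2}\le\kappa$.

(C3) $\mathbb E\|S_f(t)\|_2^2\le\kappa^2$ for all $t$.

Condition (C1) fixes the units. Put $a=\sum_j\|A_j\|_2^2$ and $b=\sum_i\|B_i\|_2^2$. Then (C2) holds if $a+b\le1-1/\kappa$. By Minkowski's inequality, (C3) holds uniformly in $r$ if $CC'$ and the presample values are bounded and $b+K_\alpha a$ stays below a constant less than one. Here $K_\alpha=\sup_r(\mathbb E\|W\|_2^2)^{1/2}/\nu<\infty$, with $W\sim\mathcal W_r(\nu,I_r)$.

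Recall that $\alpha=(\nu-r+1)/2>0$. Define $D(\sigma)=\sigma^{4/3}$ for $\sigma\ge1$. For $\sigma\le1$, let $D(\sigma)$ be $\sigma^\alpha$, $\sigma^2\log(e/\sigma)$ or $\sigma^2$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. The rate is
$$\rho(r,T)=r^{-3/2}D^{-1}(r^2/T)\asymp\begin{cases}T^{-3/4},&T\le r^2,\\ r^{-3/2}(r^2/T)^{1/\alpha},&T>r^2,\ \alpha<2,\\ \{rT\log(eT/r^2)\}^{-1/2},&T>r^2,\ \alpha=2,\\ (rT)^{-1/2},&T>r^2,\ \alpha>2.\end{cases}$$
All constants may depend on $\alpha$. The results thus cover every $\nu$ when $r$ is fixed, and fixed $\nu-r$ when $r$ grows.

**Theorem 1.** *Fix $r$ and $\nu$, and assume (C1) and (C3). Let $\varepsilon=\max_{t\le T}\|\hat\Sigma_f(t)-\tilde\Sigma_f(t)\|_2$. As $T\to\infty$,*
$$\|\hat M_{\rm S}-M\|_2+\max_{t\le T}\|\hat\Sigma_f(t)-\hat M_{\rm S}-\Sigma_f(t)\|_2=O_p(\varepsilon+T^{-1/\alpha}).$$

**Theorem 2.** *Assume (C1) and (C2), and let $m_0>0$. There is $c=c(\alpha,\kappa,m_0)>0$ such that, for all $r,T\ge1$ and every estimator $\hat M$ based on (1),*
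$$\sup_{0\prec M\preceq m_0I_r}\mathbb P\left\{r^{-1}\|\hat M-M\|_*\ge c\,\rho(r,T)\right\}\ge\frac12 .$$
*The estimator may be randomized and may use $\nu$, the coefficients and the presample values.*

**Theorem 3.** *Assume (C1)–(C3), with $\nu$, the coefficients and the presample values known. For each $\eta>0$ there is $K=K(\alpha,\kappa,\eta)$ such that, for all $r,T\ge1$ and all $M$,*
$$\mathbb P\left\{r^{-1/2}\|\hat M_{\rm P}-M\|_F>K\rho(r,T)\right\}\le\eta .$$

**Theorem 4.** *Assume (C1), (C3), $a+b\le1$ and zero presample values. Let $\nu,p,q,\kappa$ be known and the coefficients unknown. There is $m_0=m_0(\alpha)>0$ with the following property. For each $\eta>0$ there is $K=K(\alpha,\kappa,p,q,\eta)$ such that, for all $r,T\ge1$, a suitable grid, and all $0\preceq M\preceq m_0I_r$,*
$$\mathbb P\left\{r^{-1}\|\hat M_{\rm L}-M\|_*>K\rho\left(r,\frac{T}{\log(erT)}\right)\right\}\le\eta .$$

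**Remark 1.** By (5), Theorems 2 and 3 give the exact minimax order in both the normalized trace norm and the normalized Frobenius norm. The lower bound also holds in spectral norm. It applies to each coefficient value satisfying (C1) and (C2).

**Remark 2.** The shifts $M$ and $M+\varepsilon I_r$ can produce the same $\hat\Sigma_f(t)$ with errors at most $\varepsilon$. Together with Theorem 2, this shows that both terms in Theorem 1 are necessary for estimating $M$ when $\nu<r+3$.

**Remark 3.** Intraday prices do not remove the lower bound. Take $\mathbf A=(I_r,0)'$ and $\Sigma_0=\operatorname{diag}(M,I_{d-r})$. Let the drift be zero, and let volatility be constant within days and independent of the Brownian motion and the microstructure noise. The prices can then be simulated from (1), so Theorem 2 applies to every estimator based on them.

## 4 Conclusions

Once the Wishart law is placed on the factor matrices, they can be separated from the constant covariance. Under our conditions, $\rho(r,T)$ limits the accuracy of every method, and this limit is exact for known parameters. For fixed $r$ and $\nu<r+3$, the program (4) reaches it without any parameter.

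For growing $r$, we have not obtained a matching upper bound in spectral norm, nor treated measurement error or growing $\nu-r$. We also do not know whether the logarithm and the smallness condition in Theorem 4 can be removed.

## Appendix. Proof of theorems

The positive constants $c$ and $K$ may change from line to line. They depend only on the quantities allowed in the theorem being proved. Note that $\nu\asymp r$. With $\beta=\min(\alpha,1)$, the definition of $D$ gives
$$\lambda^\beta D(\sigma)\le D(\lambda\sigma)\le\lambda^2D(\sigma),\qquad\lambda\ge1. \tag{A.1}$$
Put $\sigma_*=D^{-1}(r^2/T)$, so that $\sigma_*\le r^{3/2}$.

Symmetric matrices form a Euclidean space of dimension $N=r(r+1)/2$ under $\langle E,F\rangle=\operatorname{tr}(EF)$. Let $G,G_1,G_2,\dots$ be independent standard Gaussian elements of it, so that $\mathbb E\|G\|_2\le K\sqrt r$. Write $S_t=S_f(t)$ and $V_t=\nu\Sigma_f(t)$. Let $f$ be the density of $V=(V_1,\dots,V_T)$. The notation $V+H$ means that $H$ is added on every day.

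Let $W\sim\mathcal W_r(\nu,I)$, with density $g(W)\propto(\det W)^{\alpha-1}e^{-\operatorname{tr}W/2}$. We use the following standard facts (Muirhead, 1982, Section 3.2). They follow from the density and hold for real $\nu>r-1$.

* Principal submatrices of $W$ are Wishart with the same $\nu$. The eigenvectors of $W$ are uniformly distributed and independent of the eigenvalues.
* If $W_{11}$ is an $m\times m$ block, its Schur complement $W_{1\cdot2}=W_{11}-W_{12}W_{22}^{-1}W_{21}$ has the law $\mathcal W_m(m-1+2\alpha,I)$ and is independent of $(W_{21},W_{22})$. In particular, $1/(W^{-1})_{11}\sim\chi^2_{2\alpha}$.
* Given $W_{22}$, the columns of $W_{22}^{-1}W_{21}$ are independent $N(0,W_{22}^{-1})$.

Call day $t$ *calm* if $S_t\preceq K_1I$. Under (C3), Markov's inequality shows that at least half of the days are calm with probability at least $1-2\kappa/K_1$.

**Proof of Theorem 1.** Cover the unit sphere by finitely many caps of radius $1/(8r)$. On a calm day, $I\preceq S_t\preceq K_1I$, so the conditional density of $V_t$ is at least $K_1^{-r\nu/2}g$. Also $\lambda_{\min}(W)\le1/(W^{-1})_{11}$. Hence, for $z\le1$, a given cap contains a unit vector $v$ with $v'\Sigma_f(t)v\le z$ with conditional probability at least $cz^\alpha$.

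The probability that half of the days are calm and none of them supplies such a vector is at most $(1-cz^\alpha)^{T/2}$. Thus, for some $z=O_p(T^{-1/\alpha})$, every unit vector is within $1/(4r)$ of a unit vector $v$ satisfying $\min_tv'\Sigma_f(t)v\le z$.

Let $H=\hat M_{\rm S}-M$. Feasibility gives $H\preceq\Sigma_f(t)+\varepsilon I$ for every $t$, so
$$\lambda_{\max}(H)\le z+\varepsilon+\|H\|_2/(2r).$$
Since $M-\varepsilon I$ is feasible, $\operatorname{tr}H\ge-r\varepsilon$. These two inequalities give $\|H\|_2\le rz+2r\varepsilon+\|H\|_2/2$. Hence $\|H\|_2\le2rz+4r\varepsilon$, which proves both bounds. ∎

The lower bound rests on two lemmas.

**Lemma 1.** *Let $x>0$, $y=rx$ and $\tau=x\operatorname{tr}(W+xI)^{-1}$. If $y\ge1$, then $\mathbb E\tau^3\le Ky^{3/2}$. If $y\le1$, then $\mathbb E(\tau^2+\tau^3)\le KD(y)$.*

*Proof.* Let $W^{(m)}$ be $W$ with $m\ge7$ rows and the corresponding columns deleted. By interlacing,
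$$\tau\le m\min\{1,x/\lambda_{\min}(W)\}+x\operatorname{tr}(W^{(m)})^{-1},$$
where the last term is absent if $m\ge r$. Each diagonal entry of $(W^{(m)})^{-1}$ is distributed as $1/\chi^2_{2\alpha+m}$. The last term therefore has $L^3$ norm at most $Ky/m$. Taking $m=7\lceil\sqrt y\rceil$ proves the first claim.

For the second, take $m=7$. We use a device of Sankar, Spielman and Teng (2006). If $v$ is the bottom eigenvector, then $(W^{-1})_{11}\ge v_1^2/\lambda_{\min}(W)$. The Paley–Zygmund inequality gives $\mathbb P\{v_1^2\ge1/(2r)\}\ge1/12$. By independence,
$$\mathbb P\{r\lambda_{\min}(W)\le z\}\le12\,\mathbb P(\chi^2_{2\alpha}\le2z)\le Kz^\alpha. \tag{A.2}$$
Consequently
$$\mathbb E\min\{1,x/\lambda_{\min}(W)\}^2\le y^2+K\int_y^1u(y/u)^\alpha\,du\le KD(y).$$
Since $y^3\le y^2\le D(y)$, the claim follows. ∎

**Lemma 2.** *Assume (C1) and (C2). Let $s=\sigma^2/r^2$ with $0<\sigma\le r^{3/2}$. The mutual information $\mathcal I(s)$ between $G$ and $V+\sqrt sG$ is at most $KTD(\sigma)$.*

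*Proof.* Put $Y_t=V_t+\sqrt s(G+G_t)$, and let $h(s)$ be the differential entropy of $Y=(Y_1,\dots,Y_T)$. The vector $V$ has finite entropy $h(0)$ and finite moments. Adding independent noise increases entropy, so
$$\mathcal I(s)\le h(s)-h(0).$$
Lower semicontinuity of relative entropy with respect to a Gaussian law gives $\limsup_{s\downarrow0}h(s)\le h(0)$. If $J_t$ is the gradient of the log density of $Y$ in its $t$-th block, de Bruijn's identity (see Barron, 1986) gives
$$2h'(s)=\mathbb E\Big\|\sum_tJ_t\Big\|_F^2+\sum_t\mathbb E\|J_t\|_F^2. \tag{A.3}$$

We first represent $J_t$ as a conditional expectation. Fix $x>0$ and define
$$Q_t=x(V_t+xI)^{-1},\qquad\tau_t=\operatorname{tr}Q_t,\qquad\Pi_t(E)=E-Q_tEQ_t.$$
The map $\Pi_t$ is a self-adjoint contraction in Frobenius norm. The derivative of $Q_t$ in direction $F$ is $-Q_tFQ_t/x$. For an orthonormal basis $(E_k)$ of symmetric matrices, $\sum_kE_kQ_tE_k=(Q_t+\tau_tI)/2$. Hence the vector field $V_t\mapsto\Pi_t(E)$ has divergence
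$$x^{-1}\langle Q_t^3+\tau_tQ_t^2,E\rangle.$$
Furthermore,
$$\Pi_t(V_t^{-1})=(Q_t+Q_t^2)/x, \tag{A.4}$$
and (3) gives
$$\nabla_t\log f=(\alpha-1)V_t^{-1}-\tfrac12S_t^{-1}+\sum_{j=1}^{T-t}\Phi_j^*(U_{t+j}),\qquad U_t=\frac{S_t^{-1}(V_t-\nu S_t)S_t^{-1}}{2\nu}.$$
For a smooth bounded $\phi$ with bounded gradient, integration by parts now yields
$$\mathbb E\langle\Pi_t(E),\nabla_t\phi(V)\rangle=-\mathbb E\{\phi(V)\langle\xi_t+\xi_t^+,E\rangle\}, \tag{A.5}$$
where
$$\xi_t=\frac{Q_t^3+\tau_tQ_t^2+(\alpha-1)(Q_t+Q_t^2)}{x}-\frac12\Pi_t(S_t^{-1}),\qquad\xi_t^+=\sum_{j=1}^{T-t}\Pi_t\Phi_j^*(U_{t+j}).$$

There is no boundary term, even when $f$ is unbounded. To see this, insert the cutoff $\psi(\log\det V_t/L)\psi(\operatorname{tr}V_t/L)$, where $\psi$ is smooth, compactly supported and equal to one near zero. The cutoff has compact support in the open cone. By (A.4), its derivative along $\Pi_t(E)$ is uniformly $O(1/L)$. Letting $L\to\infty$ proves (A.5). The same argument, applied to the conditional density of $V_t$ with $\phi=1$, shows that $\xi_t$ has mean zero given the past.

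Split $E=\Pi_t(E)+Q_tEQ_t$. Use (A.5) for the first part and Gaussian integration by parts in $G_t$ for the second. This gives $\mathbb E\langle E,\nabla_t\phi(Y)\rangle=-\mathbb E\{\phi(Y)\langle\zeta_t,E\rangle\}$, where
$$\zeta_t=\xi_t-s^{-1/2}Q_tG_tQ_t+\xi_t^+.$$
Thus $J_t=\mathbb E(\zeta_t\mid Y)$. By Jensen's inequality, replacing $J_t$ by $\zeta_t$ in (A.3) gives an upper bound.

The terms $\xi_t-s^{-1/2}Q_tG_tQ_t$ are martingale differences, and
$$\|\xi_t\|_F^2\le Kx^{-2}(\tau_t^2+\tau_t^3)+r,\qquad\mathbb E\|Q_tG_tQ_t\|_F^2\le\mathbb E\tau_t^2.$$
Since $S_t\succeq I$, the variable $\tau_t$ is stochastically at most the $\tau$ of Lemma 1, and $\mathbb E\|U_t\|_F^2\le r(r+1)/(4\nu)\le Kr$. For each $j$, the terms $\Pi_t\Phi_j^*(U_{t+j})$ are orthogonal in $L^2$ as $t$ varies. By Minkowski's inequality and (C2), the $\xi_t^+$ therefore contribute at most $KTr$ to (A.3). With $y=rx$, we obtain
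$$s\,h'(s)\le KT\left\{\frac{\sigma^2}{y^2}\mathbb E(\tau^2+\tau^3)+\mathbb E\tau^2+\frac{\sigma^2}{r}\right\}.$$
Choose $y=\sigma^{4/3}$ if $\sigma\ge1$, and $y=\sigma$ otherwise. Lemma 1 and $\sigma\le r^{3/2}$ give $s\,h'(s)\le KTD(\sigma)$. Finally, by (A.1),
$$\mathcal I(s)\le KT\int_0^\sigma D(u)\frac{du}{u}\le KTD(\sigma).\qquad∎$$

**Proof of Theorem 2.** Use the prior
$$M=\tfrac12m_0I+\sqrt sG/\nu,\qquad s=(\delta\sigma_*/r)^2,\qquad0<\delta\le1.$$
We have $\mathbb E\|\sqrt sG/\nu\|_2\le K\delta$. Fix $\delta$ so small that $0\prec M\preceq m_0I$ fails with probability at most $1/4$. By Lemma 2, $\mathcal I(s)\le Kr^2$.

The unit trace-norm ball has mean half-width $\mathbb E\|G\|_2/\mathbb E\|G\|_F\le K/\sqrt r$. By Urysohn's inequality, its volume is at most that of a Euclidean ball of this radius, hence at most $(K/r^{3/2})^N$. The density of $\sqrt sG$ is at most $(2\pi s)^{-N/2}$. Thus every trace-norm ball of radius $\theta\sqrt s\,r^{3/2}/\nu$ has prior mass at most $(K\theta)^N$. Fano's inequality gives
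$$\mathbb P\left\{\|\hat M-M\|_*\le\theta\sqrt s\,r^{3/2}/\nu\right\}\le\frac{\mathcal I(s)+\log2}{N\log\{1/(K\theta)\}}\le\frac14$$
for a sufficiently small constant $\theta$. The radius divided by $r$ is at least $c\rho(r,T)$. With probability at least $1/2$, the matrix $M$ is therefore admissible and the error exceeds this radius. The supremum over admissible $M$ is at least this probability. ∎

For the upper bounds we need distances between shifted Wishart laws. The Bhattacharyya distance between two densities is minus the logarithm of the integral of their geometric mean. Put
$$\mathsf b(H)=-\log\int\sqrt{g(W)g(W-H)}\,dW.$$
This function is even and invariant under orthogonal conjugation. Applying a statistic or adding independent noise cannot increase a Bhattacharyya distance. In particular, adding an independent $\mathcal W_r(2,I)$ matrix shows that replacing $\alpha$ by $\alpha+1$ cannot increase $\mathsf b(H)$.

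**Lemma 3.** *For $S,\bar S\succ0$, put $\Lambda=(S^{-1}+\bar S^{-1})/2$, $\bar H=\Lambda^{1/2}H\Lambda^{1/2}$ and $\Delta=\Lambda^{-1/2}S^{-1}\Lambda^{-1/2}-I$. The Bhattacharyya distance between $\mathcal W_r(\nu,S)$ and $H+\mathcal W_r(\nu,\bar S)$ equals*
$$\mathsf b(\bar H)+\tfrac14\operatorname{tr}(\Delta\bar H)-\tfrac\nu4\log\det(I-\Delta^2). \tag{A.6}$$
*It is at least $\mathsf b(\bar H)-\|\bar H\|_F^2/(16\nu)$.*

*Proof.* After congruence by $\Lambda^{1/2}$, the inverse scales are $I+\Delta$ and $I-\Delta$. The geometric mean of the densities is
$$\det(I-\Delta^2)^{\nu/4}e^{-\operatorname{tr}(\Delta\bar H)/4}\sqrt{g(W)g(W-\bar H)},$$
which gives (A.6). For the inequality, use $-\log\det(I-\Delta^2)\ge\|\Delta\|_F^2$ and minimize over $\Delta$. ∎

Let $\|H\|_{(j)}$ denote the Frobenius distance from $H$ to the matrices of rank at most $j$.

**Lemma 4.** *There are $c,K_0>0$, depending only on $\alpha$, such that*

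*(a) $\mathsf b(H)\ge cD(\min\{\|H\|_F,1\})$;*

*(b) $\mathsf b(H)\ge n^2$ whenever $n\ge1$ is an integer and $\|H\|_{(7n)}\ge K_0n^{3/2}$.*

*Proof.* We may take $H$ diagonal. Put $F=\frac12W^{-1/2}HW^{-1/2}$. Centering the integral at $H/2$ gives
$$e^{-\mathsf b(H)}=\mathbb E\left[\det(I-F^2)^{(\alpha-1)/2};\ \|F\|_2<1\right]. \tag{A.7}$$

Partition $W$ with an $m\times m$ first block, and let $Z=W_{22}^{-1}W_{21}$. Integrating out $W_{22}$ shows that $Z$ has density proportional to $\det(I+Z'Z)^{-(\nu+m)/2}$. The same calculation gives this density for $\Xi R^{-1/2}$, where $\Xi$ is an $(r-m)\times m$ standard Gaussian matrix and $R\sim\mathcal W_m(2m-1+2\alpha,I)$ is independent of it. This is the duality of Dickey (1967). We may thus write $Z=\Xi R^{-1/2}$, with $\Xi$, $R$ and $W_{1\cdot2}$ independent. Evaluating the forms $H$ and $W$ at the vector with blocks $R^{1/2}w$ and $-ZR^{1/2}w$ gives
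$$\left|w'(\Xi'H_{22}\Xi+R^{1/2}H_{11}R^{1/2})w\right|\le2\|F\|_2\;w'R^{1/2}W_{1\cdot2}R^{1/2}w,\qquad w\in\mathbb R^m. \tag{A.8}$$

(a) Let $\sigma=\|H\|_F$. Take $m=1$, with $H_{11}$ an eigenvalue of least modulus. Then
$$2\|F\|_2\ge|\Xi'H_{22}\Xi/R+H_{11}|/W_{1\cdot2}.$$
If $r=1$, the numerator is $\sigma$. If $r\ge2$, the quadratic polynomial $\Xi'H_{22}\Xi+RH_{11}$ has variance $2\|H_{22}\|_F^2\ge\sigma^2$ given $R$. Gaussian hypercontractivity and the Paley–Zygmund inequality then show that the numerator is at least $c\sigma$ with probability at least $c$. The numerator is independent of $W_{1\cdot2}\sim\chi^2_{2\alpha}$, so
$$\mathbb P(\|F\|_2>z)\ge c\min\{1,\sigma/z\}^\alpha,\qquad z>0.$$
For $\alpha\ge2$, (A.7) gives
$$\mathsf b(H)\ge\tfrac12\mathbb E\min\{1,\|F\|_2^2\}=\int_0^1z\,\mathbb P(\|F\|_2>z)\,dz\ge cD(\min\{\sigma,1\}).$$
For $\alpha<2$, the Cauchy–Schwarz inequality gives $e^{-2\mathsf b(H)}\le\mathbb P(W\succeq H)$, and likewise for $-H$. If $\|F\|_2>1/2$, one of $W\succeq\pm H$ fails. Hence $\mathsf b(H)\ge\frac14\mathbb P(\|F\|_2>1/2)$, which suffices.

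(b) We may assume $\alpha\ge1$, so that $e^{-\mathsf b(H)}\le\mathbb P(\|F\|_2<1)$. Put $\chi=\|H\|_{(7n)}$. Since $\chi>0$, we have $r>7n$. Take $m=4n$.

The traces of $R$ and $W_{1\cdot2}$ are chi-squared with $O(n^2)$ degrees of freedom. Outside an event of probability $e^{-n^2}/2$, both are at most $Kn^2$, so each matrix has at most $n$ eigenvalues above $Kn$. There is then a $2n$-dimensional subspace, independent of $\Xi$, on which
$$w'R^{1/2}W_{1\cdot2}R^{1/2}w\le Kn^2|w|^2.$$
Split an orthonormal basis of it into $O_1$ and $O_2$, each with $n$ columns, and put $\Xi_i=\Xi O_i$. Condition on $R$ and $W_{1\cdot2}$. The $\Xi_i$ are independent standard Gaussian matrices. By (A.8), the event $\|F\|_2<1$ forces $\Xi_1'H_{22}\Xi_2$ into a fixed Frobenius ball of radius $Kn^{5/2}$. This ball has volume at most $(Kn^{3/2})^{n^2}$.

Given $\Xi_1$, the columns of $\Xi_1'H_{22}\Xi_2$ are independent $N(0,\Theta)$, where $\Theta=\Xi_1'H_{22}^2\Xi_1$. The probability of the ball is therefore at most
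$$(Kn^{3/2})^{n^2}\,\mathbb E(\det\Theta)^{-n/2}. \tag{A.9}$$

Let $\gamma_1,\dots,\gamma_n$ be the columns of $\Xi_1$. Gram–Schmidt gives $\det\Theta=\prod_k|P_kH_{22}\gamma_k|^2$, where $P_k$ is a projection of corank less than $n$ determined by the earlier columns. Given those columns, the $k$-th factor has the law of $\sum_iw_iz_i^2$. Here the $z_i$ are independent standard normal, and $w_1\ge w_2\ge\cdots$ are the squared singular values of $P_kH_{22}$. After padding with zeros, that matrix differs from $H$ by a matrix of rank at most $5n$. Hence $\sum_{i>2n}w_i\ge\chi^2$.

Each residue class of indices modulo $2n$ thus has total weight at least $\chi^2/(2n)$. Draw one index from each class with probability proportional to its weight, and apply Jensen's inequality to these draws. This gives
$$\mathbb E\Big(\sum_iw_iz_i^2\Big)^{-n/2}\le\mathbb E\Big(\frac{\chi^2}{2n}\sum_{i=1}^{2n}z_i^2\Big)^{-n/2}=\Big(\frac n{\chi^2}\Big)^{n/2}\frac{\Gamma(n/2)}{\Gamma(n)}\le\Big(\frac K\chi\Big)^n.$$
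So (A.9) is at most $(Kn^{3/2}/\chi)^{n^2}$, which is at most $e^{-n^2}/2$ if $K_0$ is large. ∎

Both remaining proofs use the following observation. Consider a fixed candidate model, with likelihood ratio $L$ against the true one. Let $\mathsf b_t$ be the Bhattacharyya distance between their conditional laws on day $t$, defined as long as the candidate likelihood is positive. Successive conditioning gives
$$\mathbb E\Big[\sqrt L\,\exp\Big(\sum_t\mathsf b_t\Big);\ L>0\Big]\le1. \tag{A.10}$$
Suppose that the candidate satisfies (C1) and has shift $M+H/\nu$. Let $H_t$ be the matrix $\bar H$ of Lemma 3 for day $t$. On calm days, $I/(2K_1)\preceq\Lambda\preceq I$, so
$$\|H\|_{(j)}/(2K_1)\le\|H_t\|_{(j)}\le\|H\|_{(j)}\quad(j\ge0),\qquad\|H_t\|_2\le\|H\|_2. \tag{A.11}$$

**Proof of Theorem 3.** Let $H=\nu(\hat M_{\rm P}-M)$. Given $V$, its density is $L(H)/\mathcal Z(V)$, where
$$L(H)=f(V-H)/f(V),\qquad\mathcal Z(V)=\int L(H)\,dH.$$
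This is the operation of redrawing $V$ given the differences $(V_t-V_1)_t$. Thus $\mathcal Z(V)$ is almost surely finite and positive, and $V$ and $V-H$ are exchangeable.

Put $s=\sigma_*^2/r^2$ and $\bar V=T^{-1}\sum_tV_t$. Let $\mathcal G$ be the set of $V$ for which

1. at least half of the days are calm;
2. $\|\bar V-\mathbb E\bar V\|_2\le K_1r/\sqrt T$;
3. $\mathcal Z(V)\ge(2\pi s)^{N/2}e^{-K_1r^2}$.

We show that $\mathbb P(V\notin\mathcal G)\le\eta/4$ for large $K_1$. Property 1 was treated above.

For property 2, (3) and (C2) give
$$T\|\bar V-\mathbb E\bar V\|_2\le\kappa\max_{k\le T}\Big\|\sum_{t\le k}(V_t-\nu S_t)\Big\|_2.$$
Stop the sum predictably before $\sum_t\|S_t\|_2^2$ exceeds $K_2^2T$. By (C3), stopping occurs with probability at most $\kappa^2/K_2^2$. For a unit vector $w$, the conditional law of $w'V_tw$ is $(w'S_tw)\chi_\nu^2$. Also $\mathbb Ee^{\theta(\chi^2_\nu-\nu)}\le e^{2\nu\theta^2}$ for $|\theta|\le1/4$. Apply the maximal inequality for exponential supermartingales with $\theta=\pm w'S_tw/(4K_2\sqrt T)$. The stopped quadratic form exceeds $4K_2\sqrt T(z+\nu/8)$ in absolute value with probability at most $2e^{-z}$. A $1/4$-net of size $9^r$ and the choice $z=Kr$ establish property 2.

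For property 3, let $f_s$ be the density of $V+\sqrt sG$, and put $\mathcal R=f_s(V+\sqrt sG)/f(V)$. Then $\mathbb E\mathcal R\le1$ and $\mathbb E\log(1/\mathcal R)=\mathcal I(s)$. By Lemma 2,
$$\mathbb E\{\log(1/\mathcal R)\}_+\le\mathcal I(s)+1\le Kr^2.$$
Since $\mathcal Z(V)\ge(2\pi s)^{N/2}\mathcal R$, Markov's inequality establishes property 3.

Next let $\lambda_0\ge1$ and
$$\mathcal H=\{H:\ \|H\|_2\le2K_1r/\sqrt T,\ \|H\|_F>\lambda_0\sigma_*\}.$$
We claim that $\mathsf b(H_t)\ge cD(\|H\|_F)$ for $H\in\mathcal H$ and calm $t$, with $c$ independent of $\lambda_0$. Put $\sigma=\|H\|_F$ and $n=\lfloor c_2\sigma^{2/3}\rfloor$, where $c_2\le1$ is a small constant. If $n=0$, the claim follows from Lemma 4(a), (A.1) and (A.11). If $n\ge1$, then $r^2/T\le D(\sigma)=\sigma^{4/3}$, and
$$\|H\|_{(7n)}^2\ge\sigma^2-7n\|H\|_2^2\ge(1-28c_2K_1^2)\sigma^2\ge\sigma^2/4.$$
For small $c_2$, (A.11) and Lemma 4(b) give $\mathsf b(H_t)\ge n^2$, proving the claim.

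On $\mathcal H$ we also have $T\|H\|_F^2/\nu\le Kr^2$. Lemma 3 on the calm days and (A.10) therefore give
$$\mathbb E\big[\sqrt{L(H)};\ V\in\mathcal G\big]\le\exp\{Kr^2-cTD(\|H\|_F)\},\qquad H\in\mathcal H.$$

Let $\mathcal E$ be the event that $V$ and $V-H$ both belong to $\mathcal G$ and $\|H\|_F>\lambda_0\sigma_*$. Property 2 gives $H\in\mathcal H$ on $\mathcal E$. By exchangeability, $\mathbb P(\mathcal E)\le2\,\mathbb P\{\mathcal E,\ L(H)\le1\}$. Using $L\le\sqrt L$ for $L\le1$ and property 3,
$$\mathbb P(\mathcal E)\le2(2\pi s)^{-N/2}\int_{\mathcal H}\exp\{Kr^2-cTD(\|H\|_F)\}\,dH.$$
The Frobenius ball of radius $2\lambda\sigma_*$ has volume at most $(K\lambda\sqrt s)^N$. Summing over the shells $\lambda=2^k\lambda_0$ and using (A.1),
$$\mathbb P(\mathcal E)\le2\sum_{k\ge0}\exp\left[r^2\left\{K+\log(2^k\lambda_0)-c(2^k\lambda_0)^\beta\right\}\right].$$
This is at most $\eta/2$ for a large constant $\lambda_0$. Hence $\|H\|_F\le\lambda_0\sigma_*$ with probability at least $1-\eta$. Dividing by $\nu\sqrt r$ completes the proof. ∎

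The last lemma shows that an unknown scale cannot hide a small shift.

**Lemma 5.** *There are $c_0,c_1>0$, depending only on $\alpha$, such that $\mathsf b(H)\ge(1+c_1)\|H\|_F^2/(16\nu)$ whenever $\|H\|_2\le c_0\nu$.*

*Proof.* Put $\sigma=\|H\|_F$. First let $r\ge r_0$, where $r_0$ is large, and put $j=\lfloor r/200\rfloor$. We show that $\mathsf b(H)\ge\sigma^2/(8\nu)$ in each of three cases.

If $\sigma\le2K_0$, Lemma 4(a) gives $\mathsf b(H)\ge c\sigma^2$, which suffices for large $r_0$.

If $\sigma>2K_0$ and $\|H\|_{(j)}\ge\sigma/2$, take $n=\lfloor\{\sigma/(2K_0)\}^{2/3}\rfloor$. Since $\sigma\le2c_0r^{3/2}$, we have $7n\le j$ for small $c_0$. Lemma 4(b) gives $\mathsf b(H)\ge c\sigma^{4/3}\ge cc_0^{-2/3}\sigma^2/r$, which suffices for small $c_0$.

Finally suppose that $\|H\|_{(j)}<\sigma/2$, and replace $\alpha$ by $\alpha+1$. The density is now log-concave, so $\mathsf b$ is convex by Prékopa's theorem. Take $H$ diagonal. Let the permutation matrix $P$ exchange its $j$ entries of largest modulus with its $j$ entries of smallest modulus, and put $H^\circ=(H-PHP')/2$. Convexity and symmetry give $\mathsf b(H)\ge\mathsf b(H^\circ)$. The matrix $H^\circ$ is supported on $2j$ coordinates, and
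$$\|H^\circ\|_F^2\ge\tfrac12\big(\tfrac{\sqrt3}2-\tfrac12\big)^2\sigma^2\ge\sigma^2/16.$$
The Schur complement on these coordinates is Wishart with $\nu^\circ=2j+1+2\alpha\le\nu/64$ degrees of freedom, in terms of the original $\alpha$ and $\nu$. It is shifted by $H^\circ$. Apply (A.6) in dimension $2j$ with inverse scales $I\pm\Delta$ and $\Delta=-H^\circ/(4\nu^\circ)$. For small $c_0$, $\|\Delta\|_2\le1/2$. Since (A.6) is nonnegative,
$$\mathsf b(H)\ge\frac{\|H^\circ\|_F^2}{16\nu^\circ}-\frac{\nu^\circ}2\|\Delta\|_F^2=\frac{\|H^\circ\|_F^2}{32\nu^\circ}\ge\frac{\sigma^2}{8\nu}.$$

For each of the finitely many $r<r_0$, it suffices to show that $\liminf_{H\to0}\mathsf b(H)/\sigma^2>1/(16\nu)$. For $\alpha\le2$, this limit is infinite by Lemma 4(a). For $\alpha>2$, take a sequence attaining the limit inferior along which $H/\sigma\to E$. Fatou's lemma, applied to
$$\mathsf b(H)\ge\tfrac12\int\{\sqrt{g(W)}-\sqrt{g(W-H)}\}^2\,dW,$$
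bounds the limit below by $\frac18\mathbb E\langle E,\nabla\log g\rangle^2$. Integration by parts gives $\mathbb E\{\langle E,\nabla\log g\rangle\langle E,W-\nu I\rangle\}=-1$, while $\operatorname{Var}\langle E,W\rangle=2\nu$. The Cauchy–Schwarz inequality is strict because $\langle E,W^{-1}\rangle$ is not affine in $W$. Hence $\mathbb E\langle E,\nabla\log g\rangle^2>1/(2\nu)$, as required. ∎

**Proof of Theorem 4.** Let $m_0=c_0/2$, $\ell=\log(erT)$ and $\omega=e^{-K_3\ell}\le m_0$, with $K_3$ chosen below. Take an $\omega$-net in spectral norm inside the set of $(CC',A_j,B_i)$ with $I\preceq CC'\preceq\kappa I$ and $a+b\le1$. Take also a finite set of shifts between $-\omega I$ and $m_0I$ that contains, for each admissible $M$, a point $M^\circ$ with $0\preceq M-M^\circ\preceq\omega I$. The product grid can be chosen with at most $e^{Kr^2\ell}$ points.

By (C3) and (A.2), with probability at least $1-\eta/3$ all eigenvalues of all $\Sigma_f(t)$ lie in $[e^{-K_4\ell},e^{K_4\ell}]$, where $K_4$ does not depend on $K_3$. Compare the truth with the grid point formed by $M^\circ$ and the nearest coefficients. Since $a+b\le1$, induction in (2) shows that their scale matrices differ by at most $\omega e^{K\ell}$, with $K$ independent of $K_3$. Both scales dominate $I$, and $\Sigma_f(t)+M-M^\circ\succeq\Sigma_f(t)$. The log-likelihoods therefore also differ by at most $\omega e^{K\ell}$. For large $K_3$, this grid point has $L\ge1/2$, and hence so does the maximizer.

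By (A.10), each grid point satisfies
$$\mathbb P\Big(L\ge1/2,\ \sum_t\mathsf b_t\ge z\Big)\le\sqrt2\,e^{-z}.$$
A union bound shows that, with probability at least $1-\eta$, the maximizer has $\sum_t\mathsf b_t\le Kr^2\ell$ and at least half of the days are calm.

Put $H=\nu(\hat M_{\rm L}-M)$ and $u^2=r^2\ell/T$. Since $\|H\|_2\le c_0\nu$, Lemmas 3 and 5 give $\mathsf b_t\ge c\,\mathsf b(H_t)$ on calm days. Some calm day therefore has
$$\mathsf b(H_t)\le Ku^2.$$

If $u$ is below a small constant, Lemma 4(a), (A.1) and (A.11) give $\|H\|_F\le KD^{-1}(u^2)$.

Otherwise choose an integer $n\le Ku$ with $n^2>\mathsf b(H_t)$. Lemma 4(b), Lemma 5 and (A.11) give $\|H\|_{(7n)}\le Ku^{3/2}$ and $\|H\|_F\le K\sqrt r\,u$. Consequently
$$\|H\|_*\le\sqrt{7n}\,\|H\|_F+\sqrt r\,\|H\|_{(7n)}\le K\sqrt r\,u^{3/2}.$$

In both cases $\|H\|_*\le K\sqrt r\,D^{-1}(u^2)$. Dividing by $\nu r$ proves the theorem. ∎

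## References

Barron, A. R. (1986). Entropy and the central limit theorem. *Annals of Probability* 14, 336–342.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory* 37, 1034–1054.

Bentler, P. M. (1972). A lower-bound method for the dimension-free measurement of internal consistency. *Social Science Research* 1, 343–357.

Blachman, N. M. (1965). The convolution inequality for entropy powers. *IEEE Transactions on Information Theory* 11, 267–271.

Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica* 72, 1445–1480.

Dickey, J. M. (1967). Matricvariate generalizations of the multivariate t distribution and the inverted multivariate t distribution. *Annals of Mathematical Statistics* 38, 511–518.

Golosnoy, V., Gribisch, B. and Liesenfeld, R. (2012). The conditional autoregressive Wishart model for multivariate stock market volatility. *Journal of Econometrics* 167, 211–223.

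Haff, L. R. (1979). An identity for the Wishart distribution with applications. *Journal of Multivariate Analysis* 9, 531–544.

Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics* 25, 2451–2492.

Hirano, K. and Porter, J. R. (2003). Asymptotic efficiency in parametric structural models with parameter-dependent support. *Econometrica* 71, 1307–1338.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Kim, D., Song, X. and Wang, Y. (2020). Unified discrete-time factor stochastic volatility and continuous-time Itô models for combining inference based on low-frequency and high-frequency. arXiv:2006.12039.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30, 391–421.

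Sankar, A., Spielman, D. A. and Teng, S.-H. (2006). Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications* 28, 446–476.

Shen, K., Yao, J. and Li, W. K. (2015). Forecasting high-dimensional realized volatility matrices using a factor model. arXiv:1504.03454.

Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. *Biometrika* 72, 67–90.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 101–112.

Szarek, S. J. (1991). Condition numbers of random matrices. *Journal of Complexity* 7, 131–149.

Tao, M., Wang, Y., Yao, Q. and Zou, J. (2011). Large volatility matrix inference via combining low-frequency and high-frequency approaches. *Journal of the American Statistical Association* 106, 1025–1040.

Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Annals of Mathematical Statistics* 43, 113–122.

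Woodroofe, M. (1974). Maximum likelihood estimation of translation parameter of truncated distribution II. *Annals of Statistics* 2, 474–488.

Zhou, J., Jiang, F., Zhu, K. and Li, W. K. (2019). Time series models for realized covariance matrices based on the matrix-F distribution. arXiv:1903.12077.
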